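# Finite-size Bayes risk for Gaussian mixture in a semi-supervised setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Lelarge and Miolane computed the limiting Bayes risk of semi-supervised classification in a high-dimensional mixture of two Gaussians when a fixed positive fraction of the $N$ samples is labeled. We replace their limit by a non-asymptotic formula that holds for every number of labels, uniformly across the spectral threshold. In their setting its error is $O(1/N)$, and it is never more than $O(N^{-1/6})$. Both rates are optimal. With few labels, the formula contains a second factor which is invisible in the limit. In the critical window, we show that $n$ labels beat random guessing by an amount of order $\min\{n^{1/2}N^{-1/3},(n/N)^{1/4}\}$. The proof rests on bounds for the overlap of posterior samples that remain effective up to the edge of this window.

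## 1 Introduction

Semi-supervised learning (SSL) is meant for problems where data are plentiful and labels are scarce. The basic model in which its value can be computed is a symmetric mixture of two Gaussians, with dimension proportional to the sample size. The model has three parameters: the number $\alpha$ of samples per dimension, the noise variance $\sigma^2$, and the labeled fraction $\eta$. Lelarge and Miolane [1] found the limit of the Bayes risk when all three are fixed and $\eta>0$.

They observed that SSL is most useful when labels are few and the noise is close to the Baik–Ben Arous–Péché (BBP) threshold $\alpha=\sigma^4$. A limit at fixed parameters says little about this situation. It gives no rate of convergence, does not allow $o(N)$ labels, and does not tell how close to the threshold the formula can be trusted. We address these three questions.

**Bayes risk:** we give one formula for all numbers of labels $0\le n\le N$, with an explicit error bound. It implies the theorem of [1] with the optimal rate $1/N$.

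**Critical window:** within $N^{-1/3}$ of the threshold, we find the order of the best accuracy for every $n$. The prediction of [1] is accurate there when $n\gg N^{1/3}$, and has the wrong order when $n\ll N^{1/3}$.

**Rigorous analysis:** we bound the bias and the variance of the overlap directly, without using the limit of the mutual information.

Section 2 states the results and Section 3 discusses earlier work. Section 4 explains the exponents informally. Section 5 reduces the main theorem to a few statements, and Section 6 concludes. The supplementary Section 7 proves those statements in full.

## 2 Model and main results

Let $U$ be uniform on the unit sphere of $\mathbb R^D$, let $V_j$ be uniform signs, and let $Z_j\sim\mathcal N(0,I_D)$, all independent. We observe
$$Y_j=V_jU+\sigma Z_j,\qquad 1\le j\le N,$$
and the labels $V_j$ of $n$ of these points. The Bayes risk $R^*(n)$ is the smallest probability of misclassifying a further point $Y_{\rm new}=V_{\rm new}U+\sigma Z_{\rm new}$. In [1] each label is revealed with probability $\eta$, so the risk studied there is $R_D^*(\eta)=\mathbb E R^*(\mathrm{Bin}(N,\eta))$.

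The *advantage* of a classifier $\hat v$ is $\mathbb E[\hat vV_{\rm new}]$. The best advantage is $\mathcal A=1-2R^*(n)$. We put $\alpha=N/D$ and
$$\varphi(r)=2\Phi(r/\sigma)-1,$$
where $\Phi$ is the standard normal distribution function.

**Oracle risk.** For a unit vector $e$, the rule $\operatorname{sgn}(e\cdot Y_{\rm new})$ has advantage $\varphi(e\cdot U)$ given $U$. An oracle who knows $U$ achieves $\varphi(1)$.

**Fully supervised case.** If $n=N$, the posterior density of $U$ is proportional to $e^{h\cdot u}$, with $h=\sigma^{-2}\sum_jV_jY_j$. The spherical average of $e^{a\cdot u}$ increases with $|a|$, so $\operatorname{sgn}(h\cdot Y_{\rm new})$ is the Bayes rule and
$$\mathcal A=\mathbb E\,\varphi(U\cdot h/|h|).\tag{1}$$

**Unsupervised case.** If $n=0$, then $\mathcal A=0$ by symmetry, although $U$ may still be estimable up to sign. Let $H(x)=\mathbb E\tanh(x/\sigma^2+\sqrt x\,Z/\sigma)$ with $Z\sim\mathcal N(0,1)$. For $\eta\in[0,1]$, let $q^*(\alpha,\sigma,\eta)$ be the largest solution in $[0,1)$ of
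$$\frac q{1-q}=\frac{\alpha}{\sigma^2}\big(\eta+(1-\eta)H(q)\big).\tag{2}$$
The unsupervised value $q^*(\alpha,\sigma,0)$ is positive exactly when $\alpha>\sigma^4$.

**Main result.** Theorem 1 of [1] says that, for fixed $\alpha,\sigma$ and $\eta>0$,
$$R_D^*(\eta)\longrightarrow 1-\Phi\big(\sqrt{q^*(\alpha,\sigma,\eta)}/\sigma\big).\tag{3}$$
Throughout, we assume $\alpha,\sigma\in[1/K_0,K_0]$ for an arbitrary constant $K_0$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K_0$ unless we say otherwise.

**Theorem 1.** *Let $0\le n\le N$, $q=q^*(\alpha,\sigma,n/N)$ and $M=\max(2,Nq^3)$. Then*
$$\left|R^*(n)-\frac{1-\varphi(\sqrt q)\,\varphi(\sqrt{nq})}2\right|\le \frac{C\log^3M}{N^{1/6}M^{5/6}}.\tag{4}$$
*If moreover $nq\ge C\log M$, then*
$$\Big|R^*(n)-\big(1-\Phi(\sqrt q/\sigma)\big)\Big|\le\frac{C}{N^{1/6}M^{5/6}}.\tag{5}$$

When $Nq^3\ge2$, the denominator is $Nq^{5/2}$. In the setting of (3) we get the following rate.

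**Corollary 1.** *For each $\eta\in(0,1]$,*
$$\Big|R_D^*(\eta)-1+\Phi\big(\sqrt{q^*(N/D,\sigma,\eta)}/\sigma\big)\Big|\le C_\eta/N.$$

If $\alpha/\sigma^4$ stays bounded away from $1$ from above, the error in (4) is $O(\log^3N/N)$ simultaneously for all $n$, starting from a single label. For bounded $n$, the factor $\varphi(\sqrt{nq})$ does not tend to $1$, so it cannot be omitted. At the threshold the behavior changes.

**Corollary 2.** *Suppose $|\alpha/\sigma^4-1|\le KN^{-1/3}$. For all $1\le n\le N$, with constants depending also on $K$,*
$$\frac12-R^*(n)\asymp\min\left\{\frac{n^{1/2}}{N^{1/3}},\ \Big(\frac nN\Big)^{1/4}\right\}.\tag{6}$$

In this window, (3) would predict $(n/N)^{1/4}$ for every $n$, while the labeled points alone give order $(n/N)^{1/2}$. For $n\le N^{1/3}$, the unlabeled data therefore make each label worth about $N^{1/3}$ labels.

**Proposition 1.** *The rate $1/N$ in Corollary 1 cannot be improved. Neither can the uniform bound $O(N^{-1/6})$ given by (4).*

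## 3 Related work

The unsupervised problem is a rank-one spiked model, with a spectral transition of the type found in [2]. Its information-theoretic limits were predicted in [13], bounded by the second moment method in [3], and determined in [14]. The closest work to ours is [1], which builds on [14]. From it we take the fixed point equation and the idea of comparing the predictive likelihood, in $L^2$, with a plug-in version.

Later work treats several tasks [16], uncertain labels [12] and message passing [11], in the limit of fixed parameters. Ţifrea, Yüce, Sanyal and Yang [18] give finite-sample minimax rates for the excess over the oracle risk. These hold up to multiplicative factors, so they do not determine the risk when $N\asymp D$. Using labels only to name clusters learned from unlabeled data goes back to Castelli and Cover [4]. The product in (4) is a high-dimensional form of that principle.

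El Alaoui, Krzakala and Jordan [9] obtained finite-size corrections and optimal overlap rates in the spiked Wigner model, at a fixed signal-to-noise ratio. They exclude sign-symmetric priors above the threshold. The rectangular model was studied in a subcritical region in [8]. Our last step, a linear system for three second moments, follows [9] and Talagrand's cavity method [17]. Du and Huang [6, 7] established the overlap scale $N^{-1/3}$ and the limiting overlap law in the critical Sherrington–Kirkpatrick model, by comparison with the spherical model. We meet the same scale, by a different method.

We also use the principle that a little side information decorrelates a posterior [15, 10]. The new ingredients are a maximum principle for the Laplace transform of the overlap, a multiscale form of this decorrelation, and a validation argument that removes the side information afterwards.

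## 4 Heuristic derivation of the main result

We first fix some notation. Put $s=\sigma^{-2}$, $k=N-n$, $t=ns$, and
$$\tau=\frac tD,\qquad\lambda=\frac{ks^2}D,\qquad\Delta=|\lambda-1|+\sqrt\tau,\qquad\varepsilon=\frac1{D\Delta^3},\qquad L=\log\frac1\varepsilon.$$
By (2), $q$ is the largest zero in $[0,1)$ of
$$G(x)=(1-x)\Gamma(x)-x,\qquad\Gamma(x)=\tau+\lambda H(x)/s.\tag{7}$$

The rest of this section is informal and is not used in the proofs. Near the threshold, $G(x)\approx\tau+(\lambda-1)x-(1+s)x^2$. The overlap of two posterior samples is pulled towards $q$ with strength $|G'(q)|\asymp\Delta$, against a noise of intensity $1/D$. Its variance should thus be $1/(D\Delta)=\Delta^2\varepsilon$. The curvature of $G$ turns this into a bias of order $\Delta\varepsilon$.

When $q\asymp\Delta$, the advantage has order $\sqrt q$ and relative error $\varepsilon$, which gives $1/(Dq^{5/2})$. The approximation breaks down at $\varepsilon\asymp1$, where $q\asymp N^{-1/3}$ and the advantage has order $N^{-1/6}$.

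With few labels, the unlabeled data supply a unit vector $e$ with $|e\cdot U|\approx\sqrt q$. The labels orient $e$ with advantage $\varphi(\sqrt{nq})$, and the oriented vector classifies with advantage $\varphi(\sqrt q)$. The two errors are independent, so the advantages multiply.

## 5 Proof sketch

Every statement of this section that is not proved here is proved in Section 7. We may assume that $D$ is large.

Write the unlabeled points as $y_j=Y_j/\sigma=\sqrt s\,V_jU+Z_j$ for $j\le k$. The labeled points have the sufficient statistic $h_t=tU+B_t$, where $B$ is a standard Brownian motion. This defines a *model* $(t,k)$ for every real $t\ge0$. We only use models with $t,k\le CD$. An *estimator* is a function of the data and of independent randomness.

The *replicas* $(u^a,v^a)$, $a\ge1$, are conditionally independent samples from the posterior of $(U,V_1,\dots,V_k)$, and $\langle\cdot\rangle$ averages over them. By Bayes' rule, one replica can be taken to be the truth. We write
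$$\bar u=\langle u\rangle,\qquad Q_{ab}=u^a\cdot u^b,\qquad\xi_a=\bar u\cdot(u^a-\bar u),\qquad\hat Q_{ab}=(u^a-\bar u)\cdot(u^b-\bar u),$$
and $Q=Q_{12}$, $\hat Q=\hat Q_{12}$. Given a nonzero estimator $d$, we set $\tilde u^a=\operatorname{sgn}(u^a\cdot d)\,u^a$ and $\tilde Q=\tilde u^1\cdot\tilde u^2$.

**Lemma 1.** *Let $\Delta>0$.*

*(a) $q\le C\Delta$ and $-G'(q)\asymp\Delta$. If $\lambda\ge1$ then $q\asymp\Delta$. If $\lambda\le1$ then $q\asymp\tau/\Delta$.*

*(b) $0\le\partial_\tau q\le C/\Delta$ and $0\le\partial_\lambda q\le C$.*

*(c) For $\tau>0$ and $x\in[0,1]$, we have $(q-x)G(x)\ge\frac\tau q(x-q)^2$ and $|G(x)|\le C(\Delta+x)|x-q|$.*

The core of the paper is the next theorem.

**Theorem 2.** *There are constants $K_1,\varepsilon_0$ such that the following holds when $\varepsilon\le\varepsilon_0$.*

*(i) If $n\Delta\ge K_1L$, then*
$$|\mathbb EQ-q|\le C\Delta\varepsilon,\qquad\mathbb E(Q-q)^2\le C\Delta^2\varepsilon.\tag{8}$$

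*(ii) If $n=0$ and $\lambda>1$, there is a nonzero estimator $d$ for which $\tilde Q$ satisfies (8).*

Section 7.3 converts these bounds into bounds on the risk.

**Proposition 2.** *For each sufficiently large constant $K_1$ there is $K_2$ such that the following holds when $Dq^3\ge K_2$.*

*(i) If $n\Delta\ge K_1L$, then $|\mathcal A-\varphi(\sqrt q)|\le C/(D\Delta q^{3/2})$.*

*(ii) Otherwise $q\asymp\Delta$ and $|\mathcal A-\varphi(\sqrt q)\varphi(\sqrt{nq})|\le C\sqrt q\,\varepsilon L^3$.*

*Proof of Theorem 1.* Suppose first that $Dq^3\ge K_2$. Case (ii) gives (4) directly.

Case (i) gives (5), since $q\le C\Delta$. It also gives (4), because $1-\varphi(\sqrt{nq})\le e^{-snq/2}\le C/M$. For $\lambda\ge1$, the last inequality follows from $q\asymp\Delta$ with $K_1$ large. For $\lambda<1$, it follows from $\tau\ge cq^2$, which gives $nq\ge cM$.

The hypothesis of (5), with a large constant, puts us in case (i). Indeed $L\le\log(CM)+3\log(\Delta/q)\le C(\Delta/q)\log M$.

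Now suppose that $Dq^3<K_2$. Add labeled points one at a time until $Dq^3\ge K_2$. Since $q\ge\tau/(1+\tau)$, at most $CD^{2/3}$ are needed. By Lemma 1(b) and $\Delta\ge\sqrt\tau$, each raises $q$ by at most $CD^{-1/2}$. By the first case (with $2K_0$ in place of $K_0$), the enlarged model has advantage $O(N^{-1/6})$. Extra data cannot lower the advantage, so $\mathcal A=O(N^{-1/6})$. Also $\varphi(\sqrt q)=O(N^{-1/6})$, and (4) and (5) follow. ∎

Theorem 2 rests on four lemmas. The first is a finite-size version of the equation $G(q)=0$. For a smooth function $f(u^1,\dots,u^4)$, put $\partial f=\nabla_{u^1}f\cdot(u^2-Q_{12}u^1)$. With $\mathsf e=1_{\{1\}}-1_{\{3\}}$ and $\mathsf e'=1_{\{2\}}-1_{\{4\}}$, define the symmetric arrays
$$w^{(0)}_{ab}=1,\qquad w^{(1)}_{ab}=\mathsf e'_a+\mathsf e'_b,\qquad w^{(2)}_{ab}=\mathsf e_a\mathsf e'_b+\mathsf e'_a\mathsf e_b.$$

**Lemma 2.** *Let $x\in[0,1]$ be an estimator that does not use $y_k$. Put $\delta_{ab}=Q_{ab}-x$ and $|\delta|=\max_{a<b\le9}|\delta_{ab}|$. There is a linear form $\mathcal L_x$ on arrays $(w_{ab})_{a<b\le7}$ such that, for every smooth $f$,*
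$$\mathbb E\big[f\,(G(x)+\mathcal L_x\delta)\big]=-\frac1D\mathbb E[fQ_{12}+\partial f]+O\big(\mathbb E|f||\delta|^2\big).\tag{9}$$
*It satisfies $\mathcal L_xw=(\lambda-1)w_{12}+O\big((x+\tau)\max|w_{ab}|\big)$ and*
$$\mathcal L_xw^{(0)}=\mathcal L_xw^{(2)}=G'(x),\qquad\mathcal L_xw^{(1)}\le G'(x).\tag{10}$$
*Suppose that $t=0$, that $d$ does not use $y_k$, and that $f$ is odd in each of $u^1,u^2$ and even in each of $u^3,u^4$. Then (9) also holds with every $u^a$ replaced by $\tilde u^a$.*

**Lemma 3.** *In every model and for all $\theta\ge0$,*
$$\mathbb Ee^{\theta|Q|}\le4\exp\Big(C\theta\big(\Delta+D^{-1/3}+\sqrt{\theta/D}\big)\Big).$$

For $\varepsilon\le1$, call a random variable $W$ *tame* if $\mathbb E\exp(c|W|/(\Delta\varepsilon))\le e^{C/\varepsilon}$. By Lemma 3 with $\theta=D\Delta^2$, the overlap is tame in every model whose parameter $\Delta'$ is at most $C\Delta$. Conditional expectations of tame variables, and sums of boundedly many of them, are tame. The definition gives
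$$\mathbb E\big[|W|^p;\,|W|>C\Delta\big]\le C_p\Delta^pe^{-1/\varepsilon}\quad(p\ge0),\qquad\|W\|_p\le C\Delta\quad(1\le p\le1/\varepsilon).\tag{11}$$

**Lemma 4.** *Let $\varepsilon\le\kappa\le1$ and $w_0=\kappa D\Delta^2$. There is $w\in[w_0,2w_0]$ such that in the model $(t+w,k)$, with fixed point $q'$,*
$$\mathbb E\hat Q^2\le C_\kappa\Delta^2\varepsilon,\qquad\mathbb E(Q-q')^4\le C_\kappa\Delta^4\varepsilon.$$

The last lemma removes the side information $w$.

**Lemma 5.** *For each $\beta>0$ there are $K_1,\varepsilon_0,C_\beta$ with the following property when $\varepsilon\le\varepsilon_0$. If $n\Delta\ge K_1L$, then $\mathbb P(|Q-q|>\beta\Delta)\le C_\beta\varepsilon$. If $n=0$, the same holds for $\tilde Q$, for some nonzero estimator $d$ that does not use $y_k$.*

*Proof of Theorem 2.* We use Lemma 5 with a constant $\beta$ chosen below, and Lemma 2 with $x=q$. In case (ii), all quantities refer to the vectors $\tilde u^a$, and we omit the tildes. Let $\mathcal E=D^{-1}+\mathbb E|\delta_{12}|^3$. The form $\mathcal L_q$ has norm at most $C\Delta$. We claim that
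$$|\mathbb E[\delta_{ab}\,\mathcal L_q\delta]|\le C\mathcal E\quad(a<b\le4),\qquad\Delta|\mathbb E\delta_{12}|\le C\Big(\frac1{D\Delta}+\mathbb E\delta_{12}^2\Big).\tag{12}$$

In case (i), take $f=\delta_{ab}$ and $f=1$ in (9), and use $\mathbb E\mathcal L_q\delta=G'(q)\mathbb E\delta_{12}$.

In case (ii) we have $q\asymp\Delta$. Fix a smooth odd function $\psi$ with $|\psi|\le1$ and $\psi=1$ on $[1/2,\infty)$. Take
$$f_0=\psi(Q_{12}/q),\qquad f_{ab}=f_0\,\big(\psi(Q_{ab}/q)Q_{ab}-q\big).$$
These have the required parities, and they equal $1$ and $\delta_{ab}$ when $|\delta|\le q/2$. Hence $|f_0-1|\le C|\delta|/q$, $|f_{ab}|\le C|\delta|$ and $|f_{ab}-\delta_{ab}|\le C|\delta|^2/q$. Also $|\partial f_0|\le C/q$ and $\mathbb E|\partial f_{ab}|\le C(1+\mathbb E|Q|/q)\le C$. So (9) gives (12) again.

The decomposition $\delta_{ab}=(|\bar u|^2-q)+\xi_a+\xi_b+\hat Q_{ab}$ is orthogonal. With $A_0=\mathbb E(|\bar u|^2-q)^2$, $A_1=\mathbb E\xi_1^2$ and $A_2=\mathbb E\hat Q^2$, we have
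$$\mathbb E\delta_{ab}\delta_{a'b'}=A_0+|\{a,b\}\cap\{a',b'\}|\,A_1+1_{\{a,b\}=\{a',b'\}}A_2.$$
Consider in turn $f=\delta_{12}-\delta_{14}-\delta_{23}+\delta_{34}$, $f=\delta_{23}-\delta_{34}$ and $f=\delta_{34}$. The corresponding arrays $\mathbb E[f\delta]$ are $A_2w^{(2)}$, $A_1w^{(1)}+O(A_2)$ and $A_0w^{(0)}+O(A_1+A_2)$. By (10), (12) and Lemma 1(a),
$$\Delta A_2\le C\mathcal E,\qquad\Delta A_1\le C(\mathcal E+\Delta A_2),\qquad\Delta A_0\le C(\mathcal E+\Delta A_1+\Delta A_2).$$
Thus $\Delta\,\mathbb E\delta_{12}^2\le C_1\mathcal E$, where $C_1$ does not depend on $\beta$.

Lemma 5 and (11) give $\mathbb E|\delta_{12}|^3\le\beta\Delta\,\mathbb E\delta_{12}^2+C_\beta\Delta^3\varepsilon$, and $\Delta^3\varepsilon=1/D$. The choice $\beta=1/(2C_1)$ proves the second bound in (8). The first then follows from (12). ∎

## 6 Conclusion

With a positive fraction of labels, the formula of Lelarge and Miolane is accurate to order $1/N$. After multiplying its advantage by one factor for the orientation of the clusters, it has vanishing relative error whenever $n\ge1$ and $Nq^3\to\infty$. At the BBP threshold this requires $n\gg N^{1/3}$, and fewer labels give the different law in (6).

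We have shown that the error bound is attained for $q\asymp1$ and for $q\asymp N^{-1/3}$. We do not claim that it is attained at every parameter value, nor that the power of the logarithm in (4) is necessary. The exact scaling function behind (6) remains to be identified.

## 7 Supplementary material

### 7.1 Gaussian channel

Let $H_j(x)=\mathbb E\tanh^j(sx+\sqrt{sx}\,Z)$. Bayes' rule gives $H=H_2\ge H_4$. By Itô's formula, $H$ is smooth on $[0,1]$ and $H'=s(1-2H+H_4)\asymp1$. The function $H$ is concave [5, Lemma 6.1]. Hence
$$G(0)=\tau,\qquad G'(0)=\lambda-1-\tau,\qquad-G''=2\Gamma'-(1-x)\Gamma''\asymp\lambda.$$

*Proof of Lemma 1.* If $\lambda\le1/2$, then $-G'\asymp1\asymp\Delta$ on $[0,1]$, so $q\asymp\tau$ and (a) holds.

Let $\lambda>1/2$ and $g=G'(0)$, so that $|g|+\sqrt\tau\asymp\Delta$. Then $q$ is the larger root of $\tau+gx-c_1x^2$ for some $c_1\asymp1$. Thus $q\asymp\Delta$ if $g\ge0$, and $q\asymp\tau/\Delta$ if $g<0$. If $g<0$ and $\lambda\ge1$, then $\Delta\asymp\sqrt\tau$ and the two expressions agree. We have $|G'(q)|\le|g|+Cq\le C\Delta$. If $q>0$, expanding $G(0)$ around $q$ gives $-G'(q)\ge\tau/q+cq\ge c\Delta$. If $q=0$, then $-G'(q)=\Delta$. This proves (a).

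Implicit differentiation gives $\partial_\tau q=(1-q)/|G'(q)|$ and $\partial_\lambda q=(1-q)H(q)/(s|G'(q)|)$, hence (b). By concavity, the slope of $G$ between $x$ and $q$ is at most its slope $-\tau/q$ between $0$ and $q$. Together with $|G'(x)|\le C(\Delta+x)$, this gives (c). ∎

We record three facts about the vector channel $h_t$. First, the posterior $\mu_t$ solves the filtering equation $d\mu_t(u)=\mu_t(u)\,(u-\bar u_t)\cdot dW_t$, where $W$ is the innovation Brownian motion. By Itô's formula, for bounded $f$,
$$\partial_t\mathbb Ef(Q)=\mathbb E[f(Q)\hat Q]=\mathbb E\big[f(Q_{12})(Q_{12}-2Q_{13}+Q_{34})\big].\tag{13}$$
In particular, $m(t)=\mathbb EQ=\mathbb E|\bar u_t|^2$ satisfies $m'=\mathbb E\hat Q^2$.

Second, let $a$ be a vector-valued estimator at time $t$. The quantity $a\cdot U+a\cdot(B_{t+w}-B_t)/w$ is observed at time $t+w$. Subtracting its conditional expectation gives
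$$\mathbb E\,|a\cdot(U-\bar u_{t+w})|^p\le Cw^{-p/2}\,\mathbb E|a|^p,\qquad p=2,4.\tag{14}$$

Third, $\langle Q^p\rangle=|\langle u^{\otimes p}\rangle|^2\ge0$ for every integer $p\geq 1$. So, for a unit vector $e$,
$$\langle(e\cdot u)^p\rangle\le\langle Q^p\rangle^{1/2}.\tag{15}$$

### 7.2 Convergence of the overlap

#### Proof of Lemma 2

*Integration on the sphere.* Given the data and $v^1$, the density of $u^1$ is proportional to $e^{\zeta\cdot u}$, with $\zeta=h_t+\sqrt s\sum_jv^1_jy_j$. The tangent field $u^2-Q_{12}u^1$ has divergence $-(D-1)Q_{12}$. Hence
$$(D-1)\,\mathbb E[fQ_{12}]=\mathbb E\big[\partial f+f\,\zeta\cdot(u^2-Q_{12}u^1)\big].$$
Take the first replica to be the truth. Then $\zeta$ is a multiple of $U$, which does not contribute, plus $B_t+\sqrt s\sum_jV_jZ_j$. The covariance of this noise with the log-weight of replica $c$ is $(t+s\sum_jv^1_jv^c_j)u^c$.

We integrate by parts in the noise and use the symmetry between the samples. Write $v^a$ for $v^a_k$, and put $T_c=\tau+(\lambda/s)v^1v^c$ and $\sum'\phi_c=\phi_3+\phi_4-3\phi_5$. We obtain
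$$\mathbb E\Big[f\Big(T_2(1-Q_{12}^2)+{\sum}'T_c(Q_{2c}-Q_{12}Q_{1c})-Q_{12}\Big)\Big]=-\frac1D\mathbb E[fQ_{12}+\partial f].\tag{16}$$
If $k=0$, then $T_c=\tau$ and the next step is not needed.

*Removing one sample.* Let $\mathcal C$ be generated by the data other than $y_k$ and by the auxiliary randomness. For $\rho\in[0,1]$, replace $y_k$ by the two observations $\sqrt{s\rho}\,V_kU+Z_k$ and $\sqrt{s(1-\rho)x}\,V_k+Z'$, where $Z'\sim\mathcal N(0,1)$. Let $\nu_\rho$ be the total expectation in this model, so that $\nu_1=\mathbb E$.

Let $\phi$ depend on $\mathcal C$ and on $p$ replicas. Then $\nu_\rho(\phi)=\mathbb E\big[(\int e^{\mathcal H})^{1-p}\int\phi\prod_{a\le p}e^{\mathcal H(u^a,v^a)}\big]$. Here the integrals are against the law of $(U,V_k)$ given $\mathcal C$, and
$$\mathcal H(u,v)=v\big(\sqrt{s\rho}\,z\cdot u+\sqrt{s(1-\rho)x}\,z'\big)-\tfrac s2\big(\rho+(1-\rho)x\big),$$
with $z,z'$ independent standard Gaussians. Gaussian integration by parts gives
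$$\nu_\rho'(\phi)=s\,\nu_\rho\Big(\phi\,{\sum}^{(p)}v^av^b\delta_{ab}\Big),\tag{17}$$
where
$${\sum}^{(p)}w_{ab}=\sum_{a<b\le p}w_{ab}-(p-1)\sum_{a\le p}w_{a,p+1}+\binom p2w_{p+1,p+2}.$$
By Grönwall's lemma, for $\phi\ge0$ and all $\rho,\rho'$,
$$\nu_\rho(\phi)\le C_p\,\nu_{\rho'}(\phi).\tag{18}$$

Under $\nu_0$ and given $\mathcal C$, the $u^a$ are replicas of the model without $y_k$, and they are independent of the $v^a$. A product of two distinct $v^a$ has conditional mean $H=H(x)$, and a product of four has conditional mean $H_4=H_4(x)$.

Let $f_1$ be a function of $u^1,\dots,u^5$. Expand $\nu_\rho(f_1(v^1v^c-H))$ to first order at $\rho=0$, then move the first-order term back to $\nu_1$. By (17) and (18), both errors are $O(\mathbb E|f_1||\delta|^2)$. Therefore
$$\mathbb E[f_1v^1v^c]=\mathbb E\big[f_1(H+s\,\ell_c(\delta))\big]+O(\mathbb E|f_1||\delta|^2),$$
where, with $r_a=\sum_{b\le5,\,b\ne a}w_{ab}-4w_{a6}$,
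$$\ell_c(w)=(1-2H+H_4)w_{1c}+(H-H_4)(r_1+r_c)+(H_4-H^2){\sum}^{(5)}w_{ab}.$$
Insert this in (16) and expand the overlaps around $x$. We get (9), with
$$\mathcal L_xw=-w_{12}+\Gamma(x)\Big(-xw_{12}+{\sum}'(w_{2c}-xw_{1c})\Big)+\lambda(1-x)\Big((1+x)\ell_2(w)+x{\sum}'\ell_c(w)\Big).$$
The stated approximation of $\mathcal L_x$ follows from $H_4\le H\le sx$.

*The three arrays.* Each of $w^{(0)},w^{(1)},w^{(2)}$ has $w_{12}=1$, $\sum'w_{1c}=-1$ and $\sum^{(5)}w_{ab}=0$. For $w^{(0)}$ and $w^{(2)}$, we have $r_a=0$ and $\sum'w_{2c}=-1$. So $\mathcal L_xw=-1-\Gamma+(1-x)\Gamma'=G'(x)$. For $w^{(1)}$, we have $r_a=-\mathsf e'_a$ and $\sum'w_{2c}=-2$. So $\mathcal L_xw^{(1)}=G'(x)-\Gamma-\lambda(1-x)(H-H_4)$. This proves (10).

*Signs.* Under the last hypotheses of the lemma, every term of (16) is unchanged when a pair $(u^a,v^a)$ changes sign. We may thus multiply each pair by $\operatorname{sgn}(u^a\cdot d)$. After the same operation on $(U,V_k)$, the label is still a uniform sign independent of the vector given $\mathcal C$, and their product is unchanged. So the second step applies as before. ∎

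#### Proof of Lemma 3

Fix $k$. Put $d_0=|\lambda-1|+D^{-1/3}$, $f=e^{\theta Q_{12}}$ and $\Lambda(\theta,t)=\log\mathbb Ef$. Let $\mathbb E_\theta$ be the expectation tilted by $f$. The moments of $Q$ are nonnegative. Hence $\Lambda\ge0$, $\Lambda_\theta\ge0$, and $\mathbb E[e^{\theta|Q|}Q^{2j}]\le2\,\mathbb E[fQ^{2j}]$.

*A differential inequality.* Assume $\lambda\ge1/2$ and $\tau\le1$. Use (17) with $x=0$ and $p=2$. Under $\nu_0$ the $v^a$ are now independent uniform signs, so
$$\nu_0(fv^1v^2)=0,\qquad\nu_0'(fv^1v^2)=s\nu_0(fQ_{12}),\qquad\nu_0''(fv^1v^2)=-2s^2\nu_0(fQ_{13}Q_{23}).$$
Also, $\nu_0'$ vanishes on functions of the $u^a$ alone. Up to errors $O(\mathbb Ef|\delta|^3)$, we therefore have
$$\mathbb E[fv^1v^2(1-Q_{12}^2)]=\mathbb E[f(sQ_{12}-s^2Q_{13}Q_{23})],$$
$$\mathbb E[fv^1v^3(Q_{23}-Q_{12}Q_{13})]=s\,\mathbb E[fQ_{13}Q_{23}].$$
Since $e^{\theta|Q_{12}|}|Q_{ab}|^3\le e^{\theta|Q_{12}|}|Q_{12}|^3+e^{\theta|Q_{ab}|}|Q_{ab}|^3$, equation (16) gives
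$$\mathbb E_\theta[Q_{13}Q_{23}]\le C\Big(\frac{1+\theta+t}D+d_0\Lambda_\theta+\mathcal R\Big),\qquad\mathcal R=e^{-\Lambda}\,\mathbb E\big[e^{\theta|Q|}|Q|^3\big].$$
The kernel $e^{\theta u^1\cdot u^2}$ is positive semidefinite. The Cauchy–Schwarz inequality for it, applied to the functions $1$ and $u\mapsto u\cdot u^3$, gives $(\mathbb E_\theta Q_{13})^2\le\mathbb E_\theta[Q_{13}Q_{23}]$. By (13) and $\mathbb E_\theta Q_{34}\ge0$, we also have $\Lambda_\theta-\Lambda_t\le2\mathbb E_\theta Q_{13}$. Hence
$$(\Lambda_\theta-\Lambda_t)_+^2\le C\Big(\frac{1+\theta+t}D+d_0\Lambda_\theta+\mathcal R\Big).\tag{19}$$

*Large overlaps.* Let $r_0<1$ be a small constant, and let $K$ be large depending on $r_0$. Put
$$r(\theta,t)=K\big(d_0+\sqrt{(\theta+t)/D}\big),\qquad\mathcal T=\{\theta,t\ge0:\ r\le r_0\}.$$
If $\mathcal T$ is nonempty, then $D\ge(K/r_0)^3$ and (19) applies on $\mathcal T$.

Let $\mathsf L(u)$ be the likelihood ratio of the data given $U=u$ against pure noise, and let $\mathbb E_{\rm noise}$ be the expectation under pure noise. Put $I=\iint\mathsf L(u)\mathsf L(u')1_{|u\cdot u'|>r_0}\,du\,du'$, with $du$ the uniform law. Since $I\le(\int\mathsf L)^2$,
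$$\mathbb P(|Q|>r_0)=\mathbb E_{\rm noise}\Big[I\Big/\!\int\mathsf L\Big]\le(\mathbb E_{\rm noise}I)^{1/2}.$$
For $z=u\cdot u'$ we have $\mathbb E_{\rm noise}\mathsf L(u)\mathsf L(u')=e^{tz}\cosh(sz)^k\le e^{t+D\lambda z^2/2}$. The density of $z$ is at most $C\sqrt D\,e^{-Dz^2/2-Dz^4/4}$. Thus $\mathbb E_{\rm noise}I\le C\sqrt D\,e^{t+Dd_0-Dr_0^4/4}$. For $K$ large, it follows that on $\mathcal T$,
$$e^\theta\,\mathbb P(|Q|>r_0)\le\frac1D,\qquad\text{and so}\qquad\mathcal R\le2r_0\,\mathbb E_\theta Q^2+\frac1D.\tag{20}$$

*Maximum principle.* We claim that $\Lambda-\theta r\le\log2$ on $\mathcal T$. This holds where $\theta=0$ and, by (20), where $r=r_0$. Suppose that the maximum over $\mathcal T$ exceeds $\log2$, and consider a maximizer.

Let $r'$ be the derivative of $r$ in $\theta+t$, so that $0\le\theta r'\le r/2$ and $r''\le0$. At the maximizer, even if $t=0$,
$$\Lambda_\theta=r+\theta r',\qquad\Lambda_t\le\theta r',\qquad\Lambda_{\theta\theta}\le2r'\le r/\theta.$$
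By convexity, $\log2<\Lambda\le\theta\Lambda_\theta\le\frac32\theta r$, so $1/\theta\le3r$. Hence $\mathbb E_\theta Q^2=\Lambda_{\theta\theta}+\Lambda_\theta^2\le6r^2$. Since $\Lambda_\theta-\Lambda_t\ge r$, (19) and (20) give $r^2\le C(K^{-1}+r_0)r^2$. This is false for $r_0$ small and $K$ large, which proves the claim.

Outside $\mathcal T$ we have $\Lambda\le\theta\le\theta r/r_0$. The lemma follows. ∎

#### Proof of Lemma 4

Let $\operatorname{Av}$ denote the average over $t'\in[t+w_0,t+2w_0]$. By Markov's inequality, it suffices to prove both bounds on average. The function $m$ is increasing and at most $C\Delta$ on $[t,t+2w_0]$, and $\Delta/w_0=\Delta^2\varepsilon/\kappa$. So $\operatorname{Av}\mathbb E\hat Q^2\le C_\kappa\Delta^2\varepsilon$. By (11), $\operatorname{Av}\mathbb E\hat Q^4\le C_\kappa\Delta^4\varepsilon$.

*Fluctuations given the data.* Let $w_i=2^{-i}w_0$, and choose $I\ge0$ with $1\le w_I\Delta<2$. Decompose $\bar u_{t'}=a_0+\dots+a_I+a_*$, where
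$$a_0=\bar u_{t'-w_0},\qquad a_i=\bar u_{t'-w_i}-\bar u_{t'-w_{i-1}},\qquad a_*=\bar u_{t'}-\bar u_{t'-w_I}.$$
Mean squared increments of the martingale $\bar u$ are increments of $m$. So $\operatorname{Av}\mathbb E|a_i|^2\le C\Delta w_i/w_0$ for $0\le i\le I$, and $\operatorname{Av}\mathbb E|a_*|^2\le C\Delta w_I/w_0$. These squared norms are tame, so
$$\operatorname{Av}\mathbb E|a_i|^4\le C_\kappa w_i\Delta^3\varepsilon,\qquad\operatorname{Av}\mathbb E|a_*|^4\le C_\kappa\Delta^2\varepsilon.$$
The vector $a_i$ is known at time $t'-w_i$, so (14) gives
$$\operatorname{Av}\mathbb E\big(a_i\cdot(U-\bar u_{t'})\big)^4\le C_\kappa\,\frac{\Delta^4\varepsilon}{w_i\Delta}.$$
By (15) and (11),
$$\mathbb E\big(a_*\cdot(U-\bar u_{t'})\big)^4\le16\,\mathbb E\big[|a_*|^4\langle Q^4\rangle^{1/2}\big]\le C\Delta^2\,\mathbb E|a_*|^4+C\Delta^4\varepsilon.$$
Since $\sum_i(w_i\Delta)^{-1/4}\le C$, Minkowski's inequality gives $\operatorname{Av}\mathbb E\xi_1^4\le C_\kappa\Delta^4\varepsilon$. Therefore
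$$\operatorname{Av}\mathbb E(Q-|\bar u|^2)^4\le C_\kappa\Delta^4\varepsilon.\tag{21}$$
The same proof applies with $k-1$ unlabeled points.

*Locating $|\bar u|^2$.* In the model $(t',k)$, let $x$ be the squared norm of the posterior mean computed without $y_k$ (with all the data if $k=0$). By (18) and (21), $\operatorname{Av}\mathbb E|\delta|^4\le C_\kappa\Delta^4\varepsilon$.

Apply (9) with $f=(Q_{34}-q')^3$, for which $\partial f=0$. Replace $f$ by $(x-q')^3$ in the term $fG(x)$, using the upper bound of Lemma 1(c). This gives
$$\mathbb E[(q'-x)^3G(x)]\le C\,\mathbb E\big[(\Delta+x+|\delta|)\,|\delta|\,(|x-q'|+|\delta|)^3\big]+C\Delta^4/D.$$
Put $J=\|x-q'\|_4$ and $J'=\||\delta|\|_4$. Since $t'/(Dq')\ge c\kappa\Delta$, Lemma 1(c) bounds the left side from below by $c\kappa\Delta J^4$. By (11) and Hölder's inequality, the right side is at most $C\Delta J'(J+J')^3+C\Delta^5\varepsilon$. Young's inequality now gives $J^4\le C_\kappa(J'^4+\Delta^4\varepsilon)$. Averaging over $t'$ finishes the proof. ∎

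#### Proof of Lemma 5

We take $\kappa$ small depending on $\beta$, then $K_1$ large, then $\varepsilon_0$ small. An event is *typical* if it fails with probability at most $C_\kappa\varepsilon$. Constants without a subscript do not depend on $\kappa$.

*Step 1: splitting the data.* Set aside $y_k$ if $k\ge1$. If $n\Delta\ge K_1L$, also set aside $n'=\lceil K_1L/\Delta\rceil$ labeled points. For $\varepsilon_0$ small, $n'\le\kappa D\Delta^2$. Call the remaining data $\mathcal F'$.

From the larger of the labeled and unlabeled groups in $\mathcal F'$, take a validation set of $\ell=\lceil\kappa D\Delta\rceil$ points. Call the rest $\mathcal F''$. If the labeled group is the larger one, then $\Delta\asymp1$. So in every model used below, $\tau$ has changed by $O(\kappa\Delta^2)$ and $\lambda$ by $O(\kappa\Delta)$. Each such model has $\Delta'\in[\Delta/2,2\Delta]$ and, by Lemma 1(b), fixed point $q+O(\kappa\Delta)$.

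*Step 2: an estimator from simulated side information.* Let $w\le C\kappa^4D\Delta^2$ be given by Lemma 4 for $\mathcal F''$, with $\kappa^4$ in place of $\kappa$. Draw $u'$ from the posterior given $\mathcal F'$. With fresh Gaussian noise $Z$, put
$$g=wu'+\sqrt w\,Z,\qquad d'=\mathbb E[u'\mid\mathcal F'',g],\qquad e=d'/|d'|.$$
Then $d'$ is an estimator. It is almost surely nonzero, being the mean of a nontrivial exponential tilt of a symmetric law with full support. The pair $(u',\mathcal F')$ has the law of $(U,\mathcal F')$, so $\mathbb E|d'|^2\le C\Delta$. Both $|d'|^2$ and $u'\cdot d'$ are conditional expectations of the overlap in the model of Lemma 4. Hence both are typically $q+O(\kappa\Delta)$.

We transfer this from $u'$ to $U$. Let $T=(s\ell)^{-1}\sum_j\big((e\cdot Y_j/\sigma)^2-1\big)$, where the sum runs over the validation set. View $u'$ as the truth. Given $u'$, the vector $e$ is independent of that set. Bernstein's inequality gives
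$$\mathbb P\big(|T-(u'\cdot e)^2|>\kappa\Delta\big)\le2e^{-c\ell\kappa^2\Delta^2}\le2e^{-c\kappa^3/\varepsilon}.$$

The same bound would hold with $U$ in place of $u'$ if $g$ were an independent $\mathcal N(0,wI)$ vector, with $e$ the same function of $(\mathcal F'',g)$. Relative to that law of $(U,\mathcal F',g)$, the actual law has density $\int e^{g\cdot u-w/2}\,\mathbb P(U\in du\mid\mathcal F')$. The mean square of this density is $\mathbb Ee^{wQ}$ in the model $\mathcal F'$, which is at most $4e^{C\kappa^4/\varepsilon}$ by Lemma 3. By the Cauchy–Schwarz inequality, for $\kappa$ small,
$$\mathbb P\big(|T-(U\cdot e)^2|>\kappa\Delta\big)\le Ce^{-c\kappa^3/\varepsilon}.$$
Typically, therefore, $(U\cdot d')^2=q^2+O(\kappa\Delta^2)$, and so $|U\cdot d'|=q+O(\sqrt\kappa\,\Delta)$.

If $n=0$, let $d=d'$ and $\chi(u)=\operatorname{sgn}(u\cdot d)$. Otherwise let $\chi\equiv1$ and $d=\operatorname{sgn}(d'\cdot\sum V_jY_j)\,d'$, where the sum runs over the $n'$ reserved labeled points. In that case
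$$\mathbb P\big(U\cdot d<-\sqrt\kappa\,\Delta,\ |d|^2\le C\Delta\big)\le e^{-c\kappa n'\Delta}\le\varepsilon$$
for $K_1$ large. In both cases, typically,
$$|d|^2=q+O(\kappa\Delta),\qquad\chi(U)\,U\cdot d=q+O(\sqrt\kappa\,\Delta).\tag{22}$$
Since $d$ is an estimator, (22) also holds with any replica in place of $U$.

*Step 3: from the estimator to the overlap.* Now let $w$ be given by Lemma 4 for the full data, with parameter $\kappa$. For $a=1,2$, let $b^a$ be the conditional mean of $u^a$ given the data and $wu^a+\sqrt w\,Z^a$, with fresh independent noises $Z^a$. Typically $|b^a|^2=q+O(\kappa\Delta)$.

By (14), the products $(u^a-b^a)\cdot d$, $(u^1-b^1)\cdot b^2$ and $(u^2-b^2)\cdot b^1$ have second moments at most $C\Delta/w\le C_\kappa\Delta^2\varepsilon$. If $\Sigma_a$ is the conditional covariance of $u^a$, then
$$\mathbb E\big((u^1-b^1)\cdot(u^2-b^2)\big)^2=\mathbb E\operatorname{tr}\Sigma_1\Sigma_2\le\mathbb E\operatorname{tr}\Sigma_1^2\le C_\kappa\Delta^2\varepsilon,$$
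by the first bound of Lemma 4. So all these products are typically at most $\kappa\Delta$ in absolute value. With (22), this gives $|\chi(u^a)b^a-d|^2=O(\sqrt\kappa\,\Delta)$. Consequently, typically,
$$\chi(u^1)\chi(u^2)Q=\tfrac12\big(|b^1|^2+|b^2|^2-|\chi(u^1)b^1-\chi(u^2)b^2|^2\big)+O(\kappa\Delta)=q+O(\sqrt\kappa\,\Delta).$$
It remains to take $C\sqrt\kappa\le\beta$. ∎

### 7.3 Technical lemmas

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. For functions on $\mathbb R^D$, write $\|\cdot\|_1$ for the norm of $L^1(\gamma)$, and $\|E\|_*^2=\int(E^2+|\nabla E|^2)\,d\gamma$. Put
$$F^t_b(z)=e^{-t|b|^2/2}\sinh(\sqrt t\,b\cdot z),\qquad F_b=F^s_b.$$
The scalar product of $F^t_a$ and $F^t_b$ in $L^2(\gamma)$ is $\sinh(t\,a\cdot b)$. For $\|\cdot\|_*$ it is $J_t(a\cdot b)$, where $J_t(r)=\sinh(tr)+tr\cosh(tr)$. Expanding $J_s$ in powers shows that $\|F_a-F_b\|_*\le C|a-b|$ on the unit ball.

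Let $S=\langle F_u\rangle$. A classifier $\hat v$, viewed as a function of $z=Y_{\rm new}/\sigma$, has advantage $\mathbb E\int S\hat v\,d\gamma$. Hence
$$\mathcal A=\mathbb E\|S\|_1,\qquad\|S\|_1^2\le\langle\sinh(sQ)\rangle\le C\langle|Q|\rangle.\tag{23}$$

**Lemma 6.** *Let $W$ be a random unit vector and $b=\mathbb E[W\mid\mathcal G]\ne0$. Let $Q$ be the scalar product of two conditionally independent copies of $W$. For $q\in(0,1)$, put $v=\mathbb E(Q-q)^2$ and $\rho=W\cdot b/|b|$. Then*
$$|\mathbb E\rho-\sqrt q|\le\frac{|\mathbb EQ-q|}{\sqrt q}+\frac v{q^{3/2}},\qquad\mathbb E(\rho-\sqrt q)^2\le\frac{Cv}q,\qquad\mathbb E\big\|\mathbb E[F_W\mid\mathcal G]-F_b\big\|_*^2\le Cv.$$

*Proof.* Both $|b|^2$ and $W\cdot b$ are conditional expectations of $Q$. They have mean $\mathbb EQ$, and mean squared distance at most $v$ from $q$. The first bound follows from $\mathbb E\rho=\mathbb E|b|$ and the identity $2\sqrt q(|b|-\sqrt q)=|b|^2-q-(|b|-\sqrt q)^2$.

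Where $|b|^2\ge q/2$, we have $|\rho-\sqrt q|\le C(|W\cdot b-q|+||b|^2-q|)/\sqrt q$. Where $|b|^2<q/2$, the quantity $\nu=\mathbb E[(Q-q)^2\mid\mathcal G]^{1/2}$ is at least $q/2$. There (15) gives $\mathbb E[\rho^2+q\mid\mathcal G]\le2q+\nu\le C\nu^2/q$. This proves the second bound.

The third quantity equals $\mathbb E[J_s(Q)-2J_s(W\cdot b)+J_s(|b|^2)]$. In its Taylor expansion at $q$, the constant and linear terms cancel. ∎

**Lemma 7.** *Let $0<|b|\le1$, $\omega\ne0$ and $\mathsf S=\omega F_b+E$, with $E$ smooth. Then*
$$\|\mathsf S\|_1-\int\mathsf S(z)\operatorname{sgn}(\omega\,b\cdot z)\,d\gamma\le C\min\Big\{\|E\|_*,\ \frac{\|E\|_*^2}{|\omega||b|}\Big\}.$$

*Proof.* Let $z_1=z\cdot b/|b|$. We have $|\omega F_b|\ge a|z_1|$ with $a=c|\omega||b|$. So the left side is at most $2\int|E|\,1_{|E|\ge a|z_1|}\,d\gamma$, which gives the first bound.

For $|z_1|>1$, the integrand is at most $E^2/a$. With the other coordinates fixed, its integral over $|z_1|\le1$ is at most $\sup_{|z_1|\le1}E^2/a$. The one-dimensional Sobolev inequality bounds the integral of this supremum by $C\|E\|_*^2$. ∎

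#### Proof of Proposition 2(i)

For $K_2$ large, $\varepsilon\le C/K_2\le\varepsilon_0$, so Theorem 2 applies. Use Lemma 6 with $W=U$ and $b=\bar u$. By Taylor's formula, the rule $\operatorname{sgn}(\bar u\cdot z)$ has advantage
$$\mathbb E\varphi(\rho)=\varphi(\sqrt q)+O\big(1/(D\Delta q^{3/2})\big).$$
Where $|\bar u|^2\ge q/2$, Lemmas 6 and 7 show that the Bayes rule gains at most $Cv/\sqrt q$ over it. Where $|\bar u|^2<q/2$, we have $\nu\ge q/2$ in the notation of the proof of Lemma 6. There (23) gives $\|S\|_1\le C\sqrt\nu\le C\nu^2/q^{3/2}$. The total gain is thus at most $Cv/q^{3/2}$, and $v\le C/(D\Delta)$. ∎

#### Proof of Proposition 2(ii)

Here $\tau\le C\Delta^2\varepsilon L$. If $\lambda\le1$, Lemma 1(a) would give $Dq^3\le C\varepsilon^2L^3\le C$, which is excluded. So $\lambda>1$ and $q\asymp\Delta\asymp\lambda-1$. The case $n=0$ is trivial, and we assume $n\ge1$.

We keep $k$ fixed, and let $q_0$ be the fixed point of the model $(0,k)$. Choose a multiple $t_1\asymp L/q$ of $s$, large enough that $t_1\ge2t$, that $e^{-t_1q_0/8}\le\varepsilon$, and that Theorem 2(i) applies to $(t_1,k)$. This is possible because, for times $t'=O(L/q)$, all models $(t',k)$ have $\Delta'\asymp q$ and fixed point $q+O(q\varepsilon L)$.

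*Step 1: a two-stage classifier.* Let $d$ be given by Theorem 2(ii) for $(0,k)$. Let $\mathcal G$ be generated by $d$ and the unlabeled data. Put
$$\chi=\operatorname{sgn}(U\cdot d),\qquad\tilde U=\chi U,\qquad b=\mathbb E[\tilde U\mid\mathcal G],\qquad\rho=\tilde U\cdot b/|b|.$$
We have $b\ne0$ because $b\cdot d>0$. By symmetry, $\chi$ is a uniform sign independent of $(\mathcal G,\tilde U)$.

The rule $\operatorname{sgn}(h_t\cdot b)\operatorname{sgn}(z\cdot b)$ has advantage $\mathbb E[\varphi(\sqrt n\rho)\varphi(\rho)]$. The function $r\mapsto\varphi(\sqrt nr)\varphi(r)$ has first derivative $O(1)$ and second derivative $O(\sqrt n)$. By Lemma 6, applied with $q_0$, this advantage is
$$\varphi(\sqrt{nq})\varphi(\sqrt q)+O(\sqrt q\,\varepsilon L).$$

It remains to bound the gain of the Bayes rule over this rule. The event $\Omega=\{q/4\le|b|^2\le4q\}$ fails with probability $O(\varepsilon)$. By (23) and (11), the gain on $\Omega^c$ is at most $C\,\mathbb P(\Omega^c)^{1/2}\,\mathbb E[|Q|;\Omega^c]^{1/2}\le C\sqrt q\,\varepsilon$.

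*Step 2: reduction to an estimate on slabs.* We define $g$, $\mathsf S$ and $\omega$ in two ways.

- If $tq\le1$, let $g\sim\gamma$ be independent of everything else. Put $\mathsf S=\mathbb E[F^t_{\tilde U}(g)F_{\tilde U}\mid\mathcal G,g]$ and $\omega=F^t_b(g)$. Here $\mathsf S$ is $S$ at $h_t=\sqrt t\,g$, multiplied by the conditional density of $h_t/\sqrt t$ relative to $\gamma$.
- If $tq>1$, put $g=h_t/\sqrt t$, $\mathsf S=S$ and $\omega=\tanh(h_t\cdot b)$.

In both cases, the gain on $\Omega$ is the expectation on $\Omega$ of the left side of Lemma 7, with $E=\mathsf S-\omega F_b$. Let $g_1=g\cdot b/|b|$ and $\vartheta=\min(1,\sqrt{tq})$. On $\Omega$ we have $|\omega|\ge c\vartheta\min(1,|g_1|)$. We shall prove that for all $x\in(0,\infty]$,
$$\mathbb E\big[\|E\|_*^2;\ \Omega,\ |g_1|\le x\big]\le C\min(1,x)\,\vartheta^2q\,\varepsilon L^2.\tag{24}$$

This suffices. By the first bound of Lemma 7, the region $|g_1|\le\varepsilon$ contributes at most $C\sqrt q\,\varepsilon L$. The rest consists of $O(L)$ dyadic shells and the region $|g_1|>1$. By the second bound, each contributes at most $C\sqrt q\,\varepsilon L^2$. The total is $O(\sqrt q\,\varepsilon L^3)$.

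*Step 3: proof of (24) when $tq\le1$.* View $E$ as a function of $(g,z)$, and use the tensor product of the norms $\|\cdot\|_*$ in the two variables. The mean squared norm of $E$ is
$$\mathbb E\big[J(\tilde Q)-2J(\tilde U\cdot b)+J(|b|^2)\big],\qquad J=J_tJ_s.$$
On $[-1,1]$ we have $|J''(r)|\le Cte^{Ct|r|}$. Expand at $q_0$ as in Lemma 6, and use Jensen's inequality. The display is at most $Ct\,\mathbb E[(\tilde Q-q_0)^2e^{C|\tilde Q-q_0|/q}]$. By Theorem 2(ii) and tameness, this is at most $Ctq^2\varepsilon=C\vartheta^2q\varepsilon$. This proves (24) for $x\ge1$. For $x<1$, the Sobolev inequality in the variable $g_1$ supplies the factor $x$.

*Step 4: the labels reveal little besides the sign.* Let $b_r=\mathbb E[\tilde U\mid\mathcal G,\chi,h_r]$. We show that
$$\mathbb E|b_r-b|^2\le Cq\varepsilon L\quad(r\le t_1),\qquad\mathbb E|\bar u_{t_1}-\chi b|^2\le Cq\varepsilon L.\tag{25}$$
Let $\mathcal B=\{\chi\ne\operatorname{sgn}(h_{t_1}\cdot b)\}$ and $\pi=\mathbb P(\mathcal B\mid\mathcal G,h_{t_1})$. By Lemma 6,
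$$\mathbb P(\mathcal B)\le\mathbb P(\rho<\sqrt{q_0}/2)+e^{-t_1q_0/8}\le C\varepsilon.$$
Given $(\mathcal G,h_{t_1})$, the vector $W=\chi b_{t_1}=\mathbb E[U\mid\mathcal G,\chi,h_{t_1}]$ has mean $\bar u_{t_1}$. It takes two values, with probabilities $\pi$ and $1-\pi$. Hence
$$\mathbb E|W-\bar u_{t_1}|^2\le2\,\mathbb E\big[(1_{\mathcal B}+\pi)|W|^2\big].$$
If a value $W'$ has conditional probability $\pi'$, then Jensen's inequality and (15) give $\pi'|W'|^p\le\langle Q^p\rangle^{1/2}$ for even $p$, in the model $(t_1,k)$. Take $p\asymp L$. By (11), $\mathbb E|W|^p\le2(Cq)^{p/2}$. Hölder's inequality then gives $\mathbb E|W-\bar u_{t_1}|^2\le Cq\varepsilon^{1-2/p}\le Cq\varepsilon$.

Using both parts of Theorem 2, we obtain
$$\mathbb E|b_{t_1}-b|^2=m(t_1)+\mathbb E|W-\bar u_{t_1}|^2-\mathbb E\tilde Q\le Cq\varepsilon L.$$
Since $b_r$ is a martingale with $b_0=b$, (25) follows.

*Step 5: proof of (24) when $tq>1$.* Put $\bar\chi=\mathbb E[\chi\mid\mathcal G,h_t]$, and split
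$$E=(S-\bar\chi F_b)+(\bar\chi-\omega)F_b.$$

Let $S_1$ be the function $S$ at time $t_1$. The first term is $\mathbb E[S_1-\chi F_b\mid\mathcal G,h_t]$. By Lemma 6 and (25), $\Xi=\|S_1-\chi F_b\|_*^2$ has mean at most $Cq\varepsilon L$. The variable $\Xi$ is a function of $(\mathcal G,U,h_{t_1})$. Given these, $g_1$ is Gaussian with variance $1-t/t_1\ge1/2$. By conditional Jensen, the first term contributes at most
$$C\,\mathbb E[\Xi;\,|g_1|\le x]\le C\min(1,x)\,q\varepsilon L.$$

For the second term, condition on $\mathcal G$. Let $p$ be the density of $\chi g$, and let $p_0$ be the density of $\mathcal N(\sqrt t\,b,I)$. Then $g$ has density $(p(g)+p(-g))/2$, and
$$\bar\chi=\frac{p(g)-p(-g)}{p(g)+p(-g)}.$$
The same formula with $p_0$ gives $\omega$. Thus $\bar\chi$ and $\omega$ are the cosines of twice the polar angles of $P=(\sqrt{p(g)},\sqrt{p(-g)})$ and of its analogue $P_0$. It follows that $|\bar\chi-\omega|\le2|P-P_0|/|P|$, and so
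$$\mathbb E\big[(\bar\chi-\omega)^2;\,|g_1|\le x\,\big|\,\mathcal G\big]\le4\int_{|g_1|\le x}(\sqrt p-\sqrt{p_0})^2\,dg.$$

Let $\phi$ be the density of $\mathcal N(0,I/2)$. Then $p=p'*\phi$ and $p_0=p_0'*\phi$, where $p'$ is the density of $\chi h_{2t}/(2\sqrt t)$ and $p_0'$ is that of $\mathcal N(\sqrt t\,b,I/2)$. By joint convexity,
$$(\sqrt p-\sqrt{p_0})^2\le\big(\sqrt{p'}-\sqrt{p_0'}\big)^2*\phi.$$
The last integral is therefore at most $C\min(1,x)\,\mathrm{KL}(p'\,\|\,p_0')$. In its own filtration, $\chi h_r$ has drift $b_r$. Girsanov's theorem and (25) give
$$\mathbb E\,\mathrm{KL}(p'\,\|\,p_0')\le\frac12\int_0^{2t}\mathbb E|b_r-b|^2\,dr\le Ctq\varepsilon L\le C\varepsilon L^2.$$
Since $\|F_b\|_*^2\le Cq$ on $\Omega$, this completes the proof of (24). ∎

### 7.4 Corollaries and optimality

*Proof of Corollary 1.* Outside an event of probability $e^{-c_\eta N}$, the labeled fraction $n/N$ is at least $\eta/2$. There $q\ge c_\eta$, so for large $N$ the bound (5) applies, with error $C_\eta/N$. By Lemma 1(a) and the implicit function theorem, $\Phi(\sqrt{q^*(\alpha,\sigma,\cdot)}/\sigma)$ has two bounded derivatives on $[\eta/2,1]$. Since $n/N$ has mean $\eta$ and variance at most $1/N$, Taylor's formula concludes. ∎

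*Proof of Corollary 2.* We have $|\lambda-1|\le KN^{-1/3}+Cn/N$. For $n\ge N^{1/3}$, Lemma 1 gives $q\asymp\Delta\asymp\sqrt{n/N}$, and so $nq\asymp M\asymp(n/N^{1/3})^{3/2}$. If $n\ge K'N^{1/3}$ with $K'$ large, (4) then gives $\mathcal A\asymp\sqrt q\asymp(n/N)^{1/4}$.

Now let $1\le n\le K'N^{1/3}$, and let $Q$ and $\langle\cdot\rangle$ refer to the model $(0,k)$. By Lemma 3, $D^{1/3}|Q|$ has bounded exponential moments of every fixed order. Equation (9) with $x=0$ and $f=Q$ reads
$$(\lambda-1)\,\mathbb EQ^2=-1/D+O(\mathbb E|Q|^3).$$
Hence $1/D\le\|Q\|_2\big(|\lambda-1|\,\|Q\|_2+C\|Q\|_4^2\big)\le CD^{-2/3}\|Q\|_2$. This shows that $\mathbb EQ^2\asymp D^{-2/3}$.

As in Step 2 above, $\mathcal A=\mathbb E|\mathsf S|$, where $\mathsf S=\langle F^t_u(g)F_u(z)\rangle$ and $g,z\sim\gamma$ are independent. We have
$$\mathbb E\mathsf S^2=\mathbb E[\sinh(tQ)\sinh(sQ)]\ge ctD^{-2/3}.$$
Gaussian hypercontractivity states that $\|f\|_4^2\le\sum_j3^j\|f_j\|_2^2$, where $f_j$ is the Hermite component of $f$ of degree $j$. Applied in $(g,z)$, it gives
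$$\mathbb E\mathsf S^4\le\mathbb E\langle\sinh(3tQ)\sinh(3sQ)\rangle^2\le Ct^2\,\mathbb E\big[Q^4e^{6t|Q|}\big]\le Ct^2D^{-4/3}.$$
By Hölder's inequality, $(\mathbb E\mathsf S^2)^{3/2}(\mathbb E\mathsf S^4)^{-1/2}\le\mathbb E|\mathsf S|\le(\mathbb E\mathsf S^4)^{1/4}$. Therefore $\mathcal A\asymp\sqrt n\,N^{-1/3}$. ∎

*Proof of Proposition 1.* Take $\eta=1$. In (1), $\rho=U\cdot h/|h|$ has the law of $X/\sqrt{X^2+Y}$, where $X\sim\mathcal N(\sqrt\tau,1/D)$ and $DY\sim\chi^2_{D-1}$ are independent. A second-order expansion gives
$$\mathbb E\rho=\sqrt q+\frac{\sqrt\tau\,(2\tau-1)}{4(1+\tau)^{5/2}D}+o(1/D),\qquad\operatorname{Var}\rho\asymp1/D,\qquad\mathbb E|\rho-\sqrt q|^3=O(D^{-3/2}).$$
For $\alpha=1$ and $\sigma^2=2$ we have $\tau=1/2$, and the bias term vanishes. Since $\varphi''(\sqrt q)<0$, we get $\varphi(\sqrt q)-\mathcal A\asymp1/N$.

Next take $\alpha=\sigma^4$ and $n=\lfloor aN^{1/3}\rfloor$, with $a\in(0,1)$ fixed and $N$ large. Corollary 2 gives $\mathcal A\ge c\sqrt a\,N^{-1/6}$. On the other hand, $\varphi(\sqrt q)\varphi(\sqrt{nq})\le C\sqrt n\,q\le CaN^{-1/6}$. Neither constant depends on $a$. For $a$ small, the left side of (4) is therefore of order $N^{-1/6}$. ∎
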